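# Classical-Quantum Arbitrarily Varying Wiretap Channel: Secret Keys Known to the Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite arbitrarily varying classical-quantum wiretap channels whose users share a key that is hidden from the eavesdropper but known to the jammer. The jammer sees neither the message nor the transmission, and he has no separate link to the eavesdropper. He can, however, signal the key through his choice of channel states. We determine the secrecy capacity at every key rate: it is zero if the legal channel is symmetrizable, and it is given by a regularized formula otherwise. In the second case it is positive exactly when the key rate exceeds a threshold. This threshold is a min-max Holevo quantity of the channel from the jammer to the eavesdropper, which the sender jams. It is single-letter for classical channels. For strongly degraded classical-quantum channels the capacity itself is single-letter, and it need not be concave in the key rate.

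**Contents.** 1 Introduction · 2 Basic Definitions and the Communication Scenario · 3 Codes with a Key Known to the Jammer · 4 Further Results and Applications

## 1 Introduction

Communication over a quantum channel may have to withstand two opponents. A jammer selects the channel state anew for every letter, and an eavesdropper receives a quantum system correlated with that letter. Shared randomness is the standard resource against both. Its value depends on which of them knows it.

Ahlswede and Blinovsky [1] showed that an arbitrarily varying classical-quantum channel has positive deterministic capacity exactly when it is not symmetrizable. In [2] its coding theorem is derived from the one for compound channels. The secrecy capacity without a jammer was found in [3] and [4]. Its formula needs regularization [5], unlike the classical one [6]. Classical wiretap channels with a shared key are treated in [7].

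The two attacks are combined in [8], [9] and [10] for classical channels. Boche, Cai, Deppe and Nötzel [11], [12], [13] treat classical-quantum channels. Jammers who know the codeword are considered in [14].

The paper [13] compares three kinds of shared randomness: known to the eavesdropper only, known to both opponents, and known to neither. Its Corollary 4.1 shows that randomness known to the jammer gives no gain. The leakage there is conditioned on the randomness, so the eavesdropper knows it as well.

This leaves a fourth case, which to our knowledge has not been studied. *What is a key worth if the jammer knows it and the eavesdropper does not?* One may think of a compromised device that reads the key and disturbs the channel, but has no transmitter of its own. Reliability is then as hard as without a key. A one-time pad can fail too, because the jammer can write the pad into the state sequence.

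We answer this question for finite alphabets, state sets and dimensions. For a non-symmetrizable legal channel, the key lowers the cost of secrecy only by the part of it that the jammer cannot signal (Theorem 3.1). The capacity is positive exactly above a threshold key rate, in whose formula the sender and the jammer exchange roles (Theorem 3.4).

The converse cannot rely on repeating a code, since the jammer could use one block to signal the key of another. We therefore attack a single block, using a quantum concentration inequality. In the direct part there are doubly exponentially many jamming strategies, which we handle with a quantum-proof extractor.

The paper is arranged as follows. Section 2 contains the definitions and the known results we use. Section 3.1 proves the capacity formula, and Section 3.2 determines the threshold. Section 4.1 gives single-letter results. Section 4.2 solves two examples and shows that adding a useless channel can destroy a positive capacity.

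## 2 Basic Definitions and the Communication Scenario

Logarithms have base 2, $h$ is the binary entropy, and $[y]^+=\max(y,0)$. We write $P(\mathbf A)$ for the distributions on a finite set $\mathbf A$, and $\mathcal S(\mathcal H)$ for the states on a finite-dimensional Hilbert space. The symbols $S$, $I$ and $D(\cdot\|\cdot)$ denote von Neumann entropy, mutual information and relative entropy. Trace distance means $\frac12\|\cdot\|_1$.

An arbitrarily varying classical-quantum wiretap channel is a finite family $\{(W_t,V_t):t\in\theta\}$ of maps $W_t:\mathbf A\to\mathcal S(\mathcal H)$ and $V_t:\mathbf A\to\mathcal S(\mathcal H')$. They lead to the legal receiver and the eavesdropper, respectively. We put $d=\dim\mathcal H'$ and extend channels linearly to distributions. For $t^n\in\theta^n$, the product channels are $W_{t^n}$ and $V_{t^n}$. For $p,q\in P(\theta)$ let

$$W_q=\sum_t q(t)W_t,\qquad V_p=\sum_t p(t)V_t,\qquad \hat V_p(x)=\sum_t p(t)|t\rangle\langle t|\otimes V_t(x).$$

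**Definition 2.1.** The family $\{W_t\}$ is *symmetrizable* if there are distributions $\tau(\cdot|x)$ on $\theta$ with $\sum_t\tau(t|x)W_t(x')=\sum_t\tau(t|x')W_t(x)$ for all $x,x'\in\mathbf A$.

**Definition 2.2.** An $(n,J_n)$ *code with key rate* $g\ge0$ has a key set $\Gamma$ with $|\Gamma|\le2^{ng}$. For each $k\in\Gamma$ it has a stochastic encoder $E^k:\{1,\dots,J_n\}\to P(\mathbf A^n)$ and a decoding measurement $\{D^k_j\}_j$ on $\mathcal H^{\otimes n}$. The message $M$ and the key $K$ are independent and uniform.

A *jamming strategy* is a map $f:\Gamma\to\theta^n$. Its error probability is

$$1-\frac1{J_n|\Gamma|}\sum_{j,k}\operatorname{tr}\bigl(W_{f(k)}(E^k(\cdot|j))D_j^k\bigr).$$

Its leakage is $I(M;Z^f)$, where the state of $Z^f$ given $M=j$ is $|\Gamma|^{-1}\sum_kV_{f(k)}(E^k(\cdot|j))$.

A rate $R$ is *achievable* if there are such codes with $\liminf\frac1n\log J_n\ge R$ whose error probability and leakage tend to zero uniformly in $f$. The supremum of the achievable rates is $C_{jk}(g)$.

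By averaging, the definition covers random strategies, even if the eavesdropper knows the jammer's coins. The number $C_{jk}(0)$ is the deterministic secrecy capacity of [13].

**Definition 2.3.** An *$n$-input* is a pair $(U,X)$ of finite random variables with $X\in\mathbf A^n$. Let $B_q$ be the output of $W_q^{\otimes n}$ on $X$. Let $T\sim p^n$ be independent of $(U,X)$, and let $Z$ be the output of $V_T$ on $X$. We define

$$b(q)=I(U;B_q),\qquad \alpha(p)=I(U;Z|T),\qquad \beta(p)=I(UT;Z)=\alpha(p)+I(T;Z),$$

$$\Phi_g(U,X)=\min_{q\in P(\theta)}b(q)-\max_{p\in P(\theta)}\min\bigl\{\alpha(p),[\beta(p)-ng]^+\bigr\}.$$

We let $\varphi_n(g)$ be the supremum of $\frac1n\Phi_g$ over all $n$-inputs.

The inner minimum equals $\bigl[\alpha(p)-[ng-I(T;Z)]^+\bigr]^+$. It is the usual leakage term, reduced by the part of the key that the jammer cannot signal.

We use the following known results.

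**(F1)** [15] If two states on $G\otimes G'$ have trace distance at most $\epsilon$, their conditional entropies $S(G|G')$ differ by at most $2\epsilon\log\dim G+(1+\epsilon)h(\frac\epsilon{1+\epsilon})$.

**(F2)** (Gentle operator lemma, applied twice; see [16].) For a state $\rho$ and projectors $\Pi,\Pi'$,
$$\|\rho-\Pi\Pi'\rho\Pi'\Pi\|_1\le2\sqrt{1-\operatorname{tr}\rho\Pi}+2\sqrt{1-\operatorname{tr}\rho\Pi'}.$$

**(F3)** [1], [11] If $\{W_t\}$ is symmetrizable, every keyless code with at least two messages has average error at least $1/4$ for some $t^n$. Otherwise there is $c>0$ such that $\lfloor cn\rfloor$ uniform bits can be sent in $n$ uses, with error tending to zero uniformly in $t^n$.

**(F4)** [2] Let $\mathcal W$ be a set of classical-quantum channels with a common finite input alphabet and finite-dimensional output space. At every rate below $\max_P\inf_{W\in\mathcal W}\chi(P;W)$, where $\chi$ is the Holevo quantity, there are codes whose average error over $W^{\otimes n}$ decays faster than every power of $n$, uniformly in $W\in\mathcal W$.

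**(F5)** [17, Corollary 5.4] For input length $\Theta(n)$ and output length $m=O(n)$ there is a function $\mathrm{Ext}$, with a seed of $O(\log^3n)$ bits, that has the following property. Suppose its classical input $R$ can be guessed from a quantum system $E$ with probability at most $2^{-m-c\log n}$, for a suitable constant $c$. Let $Y$ be an independent uniform seed. Then $(\mathrm{Ext}(R,Y),Y,E)$ is within trace distance $n^{-2}$ of the product of a uniform string with $(Y,E)$.

**(F6)** [3], [4] The memoryless wiretap channel $(W_q,\hat V_p)$ has secrecy capacity
$$C_{wt}(q,p)=\sup_n\sup_{(U,X)}\tfrac1n\bigl(b(q)-\alpha(p)\bigr).$$
If it is positive, a bit can be encoded so that the receiver's two states have trace distance arbitrarily close to 1 and the eavesdropper's have trace distance arbitrarily close to 0.

**Lemma 2.4** (cf. [18]). *For every $\delta>0$ there is $\eta>0$ with the following property. Changing $p$, $q$ and all states $W_t(x),V_t(x)$ by at most $\eta$ in $\|\cdot\|_1$ changes each of $b,\alpha,\beta$ by at most $\delta n$, for every $n$ and every $n$-input.*

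*Proof.* We have
$$b=S(B_q)-S(B_q|U),\quad \alpha=S(TZ)-S(TZ|U),\quad \beta=S(Z)-S(TZ|U)+nH(p).\tag{1}$$
Apart from $nH(p)$, each term is an average of output entropies of $W_q^{\otimes n}$, $\hat V_p^{\otimes n}$ or $V_p^{\otimes n}$. Change the channel at one position at a time. The marginal on the other positions stays fixed, so each step changes only the conditional entropy of one letter. Now apply (F1). ∎

## 3 Codes with a Key Known to the Jammer

### 3.1 The Secrecy Capacity

**Theorem 3.1.** *Let $g\ge0$. If $\{W_t\}$ is symmetrizable, then $C_{jk}(g)=0$. Otherwise*
$$C_{jk}(g)=\lim_{n\to\infty}\varphi_n(g)=\sup_n\varphi_n(g).$$

*Proof.* In the symmetrizable case, let $f(k)$ be the sequence that (F3) provides for the code with key $k$. The error is then at least $1/4$ whenever $J_n\ge2$.

Assume now that $\{W_t\}$ is not symmetrizable. Steps i)–iv) show $C_{jk}(g)\ge\varphi_r(g)$ for every $r$. Steps v)–viii) show $C_{jk}(g)\le\liminf\varphi_n(g)$.

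*i) A Code of Constant Composition*

Fix an $r$-input with $\Phi_g=b_*-\lambda>0$, where $b_*=\min_qb(q)$. By continuity we may assume that $P_U$ is rational. For every $p$ we have
$$\alpha(p)\le\lambda\quad\text{or}\quad\beta(p)\le\lambda+rg.\tag2$$
Fix $0<\delta<(b_*-\lambda)/6$. For $s\in\theta^r$ put $\check V_s(u)=V_s(P_{X|U=u})$, and put $\check W_q(u)=W_q^{\otimes r}(P_{X|U=u})$.

Let $\mathbf U$ be the alphabet of $U$, and let $wP_U$ be integral. The uniform distribution on the words of type $P_U$ in $\mathbf U^w$ is at most $(w+1)^{|\mathbf U|}P_U^w$. Let $\bar\rho$ be its output under $\check W_q^{\otimes w}$. Its Holevo quantity is
$$wb(q)-D\bigl(\bar\rho\,\|\,\check W_q(P_U)^{\otimes w}\bigr)\ge wb_*-|\mathbf U|\log(w+1).$$
Fix a large $w$ and apply (F4) with these words as letters. For multiples $N$ of $w$ we obtain codewords $u^N(l)$ of type $P_U$, where $l\in\{0,1\}^\ell$ and $\ell=\lfloor N(b_*-\delta)\rfloor$. Their average error over $\check W_q^{\otimes N}$ decays faster than every power of $N$, uniformly in $q$.

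*ii) A Small Set of Permutations*

We use Ahlswede's robustification and elimination techniques (see [2]). Put $n=rN$ and identify $\theta^n$ with $(\theta^r)^N$. For a state $\sigma$ on $\mathcal H'^{\otimes r}$ let $\sigma^\delta=2^{-\delta}\sigma+(1-2^{-\delta})d^{-r}\mathbb 1$. Then $D(\rho\|\sigma^\delta)$ is uniformly bounded and is at most $D(\rho\|\sigma)+\delta$. Put
$$\sigma_s=\check V_s(P_U)^\delta,\qquad \bar\sigma_p=\Bigl(\sum_sp^r(s)\check V_s(P_U)\Bigr)^\delta .$$
Call $(l,s^N)$ *$p$-good* if
$$\sum_iD\bigl(\check V_{s_i}(u_i(l))\|\sigma_{s_i}\bigr)\le N(\alpha(p)+2\delta),\qquad \sum_iD\bigl(\check V_{s_i}(u_i(l))\|\bar\sigma_p\bigr)\le N(\beta(p)+2\delta).$$
For $s^N\sim p^n$, both sums have independent bounded terms. Their means are at most $N(\alpha(p)+\delta)$ and $N(\beta(p)+\delta)$. By Hoeffding's inequality, the pair fails to be $p$-good with exponentially small probability, uniformly in $l$ and $p$.

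Call a pair *good* if it is $p$-good for the type $p\in P(\theta)$ of its state sequence. Let $\varepsilon(t^n)\in[0,2]$ be the average decoding error under $t^n$ plus the fraction of $l$ for which $(l,t^n)$ is not good. The uniform distribution on the type class of $p$ is at most $(n+1)^{|\theta|}p^n$. Hence, for large $n$ and a uniform permutation $\pi$ of the $n$ positions, $\mathbb E\,\varepsilon(\pi t^n)\le n^{-2}$ for all $t^n$.

Draw $n_0=2^{\lceil6\log n\rceil}$ independent permutations. For each $t^n$, their average exceeds $2n^{-2}$ with probability at most $e^{-n^2/2}$. By the union bound there are $\pi_1,\dots,\pi_{n_0}$ with
$$\frac1{n_0}\sum_\gamma\varepsilon(\pi_\gamma t^n)\le2n^{-2}\quad\text{for all }t^n.\tag3$$

*iii) The Two-Part Code*

Let the key have $\kappa=\lfloor ng\rfloor$ bits. Take $\mathrm{Ext}$ from (F5), with input length $\ell+\kappa$ and output length $m=\lfloor N(b_*-\lambda-6\delta)\rfloor$. We encode by inverting the extractor, an idea from [19].

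Given $(M,K)$, the sender draws $\gamma$ and the seed $Y$ uniformly. He draws $L$ uniformly from $\{l:\mathrm{Ext}((l,K),Y)=M\}$, and picks a fixed value if this set is empty. The codeword has two parts, as in [11].

- The first part has length $n'=\Theta(\sqrt n)$. It carries $(\gamma,Y)$, filled up with random bits, by the code of (F3).
- For the second part he passes $u^N(L)$ through $P_{X|U}^N$ and permutes the result by $\pi_\gamma^{-1}$.

The receiver decodes $(\gamma,Y)$, undoes the permutation, decodes $L$ and applies $\mathrm{Ext}$. By adjusting $n'$ we obtain every large total length.

Consider the *ideal experiment* in which $L,K,\gamma,Y$ are independent and uniform and $M=\mathrm{Ext}((L,K),Y)$. By (F5) with $E=K$, the law of $(M,K,\gamma,Y)$ is within $n^{-2}$ of uniform. Given these variables, the ideal and the real experiment agree. So they are within trace distance $n^{-2}$ for every $f$.

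In the ideal experiment the state sequence is independent of $(L,\gamma,Y)$. By (F3) and (3), the error tends to zero uniformly in $f$.

*iv) Secrecy*

We work in the ideal experiment and write $f=(f_1,f_2)$ for the two parts. Let $E$ consist of $\gamma$, the sequence $f_1(K)$, the type $p$ of $f_2(K)$, and the eavesdropper's second output with the permutation undone. Then $Y$ is independent of $(L,K,E)$, and the eavesdropper's whole output can be produced from $(E,Y)$.

Given $(l,k,\gamma)$, the quantum part of $E$ has the state $\rho=\bigotimes_i\check V_{s_i}(u_i(l))$, where $s^N=\pi_\gamma f_2(k)$. Put $\sigma=\bigotimes_i\sigma_{s_i}$ if $\alpha(p)\le\lambda$, and $\sigma=\bar\sigma_p^{\otimes N}$ otherwise. Define the spectral projectors
$$\Pi'=\{\rho\le2^{-S(\rho)+N\delta}\},\qquad\Pi=\{\sigma\ge2^{\operatorname{tr}\rho\log\sigma-N\delta}\}.$$
The factors of $\rho$ come from a finite set, and those of $\sigma$ are uniformly bounded below. By Hoeffding's inequality and (F2), $\rho'=\Pi\Pi'\rho\Pi'\Pi$ is exponentially close to $\rho$. Moreover,
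$$\rho'\le2^{-S(\rho)+N\delta}\Pi\le2^{D(\rho\|\sigma)+2N\delta}\sigma .$$
Replace $\rho$ by $\rho'$ if $(l,s^N)$ is good, and by zero otherwise. By (3) this changes the state of $(L,K,E)$ by $O(n^{-2})$.

We bound the probability of guessing $(L,K)$ in the modified state. Fix $\gamma$, a value of $(f_1(K),p)$, and a measurement $\{\Lambda_{l,k}\}$. The sums below run over the keys with that value.

If $\alpha(p)\le\lambda$, then $\sigma=\sigma(k)$ does not depend on $l$. The contribution is at most
$$2^{-\ell-\kappa+N(\lambda+4\delta)}\sum_k\operatorname{tr}\Bigl(\sigma(k)\sum_l\Lambda_{l,k}\Bigr)\le2^{-\ell+N(\lambda+4\delta)}.$$
Otherwise $\sigma$ depends on neither $l$ nor $k$. By (2) the contribution is at most
$$2^{-\ell-\kappa+N(\lambda+rg+4\delta)}\operatorname{tr}\Bigl(\sigma\sum_{l,k}\Lambda_{l,k}\Bigr)\le2^{1-\ell+N(\lambda+4\delta)}.$$

There are $2^{o(n)}$ values of $(f_1(K),p)$. After averaging over $\gamma$ and normalizing, the guessing probability is therefore at most $2^{-m-N\delta+o(n)}$.

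By (F5), in both experiments $(M,E,Y)$ is within $O(n^{-2})$ of a state in which $M$ is uniform and independent of $(E,Y)$. By (F1) the leakage is $O(1/n)$, uniformly in $f$. Thus $(b_*-\lambda-6\delta)/r$ is achievable, and $C_{jk}(g)\ge\varphi_r(g)$.

*v) Concentration at the Eavesdropper's Output*

For the converse, take codes with key rate $g$ whose error and leakage tend to zero. Let $X$ be the transmitted word, and let $\kappa=\log|\Gamma|\le ng$.

Fix $\delta>0$, take $\eta<1$ from Lemma 2.4, and choose a finite $\eta$-net $\mathcal N\subset P(\theta)$. Replace $V_t$ by $(1-\frac\eta2)V_t+\frac\eta{2d}\mathbb 1$. By data processing this does not increase the leakage. Now $V_t(x)\ge\mu\mathbb 1$, where $\mu=\eta/(2d)$.

We need a quantum Efron–Stein inequality.

**Lemma 3.2** (cf. [20]). *Let $O$ be a Hermitian operator on $n$ sites. Suppose that for each $i$ there is an operator $O_i$, acting trivially on site $i$, with $\|O-O_i\|_\infty\le c$. Then $O$ has variance at most $nc^2$ in every product state $\omega=\bigotimes_i\omega_i$.*

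*Proof.* Use the semi-inner product $\langle A,A'\rangle=\operatorname{tr}(\omega A^\dagger A')$. The maps $\mathcal E_i(A)=\mathbb 1_i\otimes\operatorname{tr}_i(\omega_iA)$ are commuting orthogonal projections, and $\mathcal E_iO_i=O_i$. The sum
$$O-\operatorname{tr}(\omega O)\mathbb 1=\sum_i\mathcal E_1\cdots\mathcal E_{i-1}(1-\mathcal E_i)(O-O_i)$$
is orthogonal, and each term has norm at most $c$. ∎

For $p\in\mathcal N$ put $\rho_{k,t^n}=V_{t^n}(P_{X|K=k})$ and $\bar\rho_p=V_p^{\otimes n}(P_X)$. On the sites $(T_i,Z_i)$ consider
$$O_p=-\mathbb 1\otimes\log\bar\rho_p,\qquad O'_k=-\sum_{t^n}|t^n\rangle\langle t^n|\otimes\log\rho_{k,t^n}.$$
Each $\rho\in\{\bar\rho_p,\rho_{k,t^n}\}$ is a mixture of products whose factors lie between $\mu\mathbb 1$ and $\mathbb 1$. Hence
$$\mu\,\mathbb 1_i\otimes\operatorname{tr}_i\rho\le\rho\le\mathbb 1_i\otimes\operatorname{tr}_i\rho .$$
Also, $\operatorname{tr}_i\rho_{k,t^n}$ does not depend on $t_i$. Since the logarithm is operator monotone, both observables satisfy the hypothesis of Lemma 3.2 with $c=\log(1/\mu)$. A classical argument of this kind appears in [21].

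Let $a_0(x,p)$ and $a_1(k,x,p)$ be the means of $O_p$ and $O'_k$ in the product state $\hat V_p^{\otimes n}(x)$, for $x\in\mathbf A^n$. The means lie in $[0,n\log(1/\mu)]$, and the variances are $O(n)$.

*vi) Selection of a Homogeneous Part of the Code*

Let $Q_1$ list the integer parts of $a_0(X,p)/(\delta n)$ and $a_1(K,X,p)/(\delta n)$ for all $p\in\mathcal N$.

For each value of $(K,Q_1)$, the conditional law of $(M,X)$ is an $n$-input. Let $Q_2$ list the integer parts of its quantities $b(q)/(\delta n)$, $\alpha(p)/(\delta n)$ and $\beta(p)/(\delta n)$ for all $p,q\in\mathcal N$. Then $Q=(Q_1,Q_2)$ is a function of $(K,X)$. It takes at most $c_0$ values, where $c_0$ does not depend on $n$.

Let $F_p$ be the random strategy whose values $F_p(k)$, $k\in\Gamma$, are independent with law $p^n$. Secrecy gives
$$I(M;Z^{F_p}|F_pQ)\le o(1)+\log c_0 .$$
The code is also reliable against states drawn from $q^n$ independently of the key. Fano's inequality therefore gives $\log J_n=O(n)$ and $I(M;B_q|KQ)\ge\log J_n-o(n)$. So the non-negative function
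$$c\mapsto\sum_{p\in\mathcal N}I(M;Z^{F_p}|F_p,Q=c)+\sum_{q\in\mathcal N}\bigl(\log J_n-I(M;B_q|K,Q=c)\bigr)$$
has mean $o(n)$. The values $c$ of probability at least $1/(2c_0)$ have total probability at least $1/2$. Hence the function is $o(n)$ at one of them.

From now on all entropies are conditioned on this event $Q=c$. The operators $\rho_{k,t^n}$ and $\bar\rho_p$ keep their unconditioned meaning. We have
$$I(M;Z^{F_p}|F_p)=o(n),\qquad I(M;B_q|K)\ge\log J_n-o(n)\qquad(p,q\in\mathcal N).\tag4$$

*vii) The Effect of a Random Jamming Strategy*

Fix $p\in\mathcal N$ and write $F=F_p$. As before, $Z$ is the output under an independent state sequence $T\sim p^n$. We claim that
$$S(Z^F|F)\ge\min\{S(Z),\,S(Z|KT)+\kappa\}-2\delta n-o(n).\tag5$$

On the event $Q=c$ we have $e_j\le a_j<e_j+\delta n$ for two numbers $e_0,e_1$. The inequality $S(\tau)\le-\operatorname{tr}\tau\log\rho$ gives
$$S(Z)\le e_0+\delta n,\qquad S(Z|KT)\le e_1+\delta n.\tag6$$

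Let $\nu(k)=\Pr(K=k|Q=c)$ and $\tau_{k,t^n}=V_{t^n}(P_{X|K=k,Q=c})$. Then
$$\nu(k)\tau_{k,t^n}\le2c_02^{-\kappa}\rho_{k,t^n}.\tag7$$
Define the spectral projectors $\Pi=\{\bar\rho_p\le2^{-e_0+\delta n}\}$ and $\Pi_{k,t^n}=\{\rho_{k,t^n}\le2^{-e_1+\delta n}\}$. Put
$$G_k=\nu(k)\,\Pi\,\Pi_{k,F(k)}\tau_{k,F(k)}\Pi_{k,F(k)}\,\Pi,\qquad G=\sum_kG_k .$$
The state of $Z^F$ given $F$ is $\tau_F=\sum_k\nu(k)\tau_{k,F(k)}$. By step v) and Chebyshev's inequality, each projector fails with average probability $O(1/n)$. By (F2) and Jensen's inequality, $\mathbb E\|\tau_F-G\|_1=O(n^{-1/2})$.

The operator $\Pi_{k,t^n}\rho_{k,t^n}\Pi_{k,t^n}$ is at most $2^{-e_1+\delta n}\mathbb 1$, and it is also at most $\rho_{k,t^n}$. With (7) this yields
$$G_k\le2c_02^{-\kappa-e_1+\delta n}\mathbb 1,\qquad \mathbb EG\le2c_0\Pi\bar\rho_p\Pi\le2c_02^{-e_0+\delta n}\mathbb 1 .$$
The $G_k$ are independent and positive, and $\operatorname{tr}G\le1$. Therefore
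$$\mathbb E\operatorname{tr}G^2\le\operatorname{tr}(\mathbb EG)^2+\sum_k\mathbb E\operatorname{tr}G_k^2\le4c_0\,2^{-\min\{e_0,e_1+\kappa\}+\delta n}.$$

By Markov's inequality, with probability $1-o(1)$ we have $\|\tau_F-G\|_1\le n^{-1/4}$, and $\operatorname{tr}G^2$ is at most $n$ times this bound. Apply $S(\sigma)\ge-\log\operatorname{tr}\sigma^2$ to $\sigma=G/\operatorname{tr}G$, and then (F1). On that event,
$$S(\tau_F)\ge\min\{e_0,e_1+\kappa\}-\delta n-o(n).$$
Averaging over $F$ and using (6) proves (5).

*viii) Completion of the Converse*

Revealing the key lowers the entropy by at most $\kappa$, so
$$S(Z^F|MF)\le S(Z^F|KMF)+\kappa=S(Z|KMT)+\kappa .$$
Subtract this from (5), and use (4) together with $I(KMT;Z)\ge I(MT;Z|K)$. For every $p\in\mathcal N$ we obtain
$$\min\{I(MT;Z|K)-ng,\ I(M;Z|KT)\}\le2\delta n+o(n).\tag8$$

Choose any $k$ with $\nu(k)>0$, and let $(U,X)$ have the law of $(M,X)$ given $K=k$ and $Q=c$. Since $Q_2$ is a function of $(K,Q_1)$, this is one of the laws used to define $Q_2$. Its quantities $b,\alpha,\beta$ on $\mathcal N$ are therefore within $\delta n$ of their averages over $\nu$. These averages appear in (4) and (8).

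By Lemma 2.4, passing to all $p,q\in P(\theta)$ and back to the original $V_t$ costs another $\delta n$ in each quantity. Hence
$$\Phi_g(U,X)\ge\log J_n-6\delta n-o(n).$$
Since $\delta$ was arbitrary, $C_{jk}(g)\le\liminf\varphi_n(g)$. ∎

### 3.2 The Key Rate Threshold

To prevent secret communication, the jammer must do two things with the same state distribution. He must remove the legal receiver's advantage, and he must signal the whole key.

**Definition 3.3.** A distribution $p\in P(\theta)$ is *blocking* if $C_{wt}(q,p)=0$ for some $q\in P(\theta)$. Let $\mathcal B$ be the set of blocking distributions. For $P\in P(\mathbf A)$ put
$$\chi_J(p,P)=S(V_p(P))-\sum_tp(t)S(V_t(P)),\qquad g^*=\min_{P\in P(\mathbf A)}\max_{p\in\mathcal B}\chi_J(p,P).$$
If $\mathcal B$ is empty, we put $g^*=-\infty$.

By Lemma 2.4, $C_{wt}$ is continuous, so $\mathcal B$ is compact. The number $\chi_J(p,P)$ is the Holevo quantity from the jammer to the eavesdropper when the sender emits noise with law $P$. It is concave in $p$ and convex in $P$.

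**Theorem 3.4.** *Let $\{W_t\}$ be non-symmetrizable and let $g\ge0$. Then $C_{jk}(g)>0$ if and only if $g>g^*$.*

*Proof.*

*i) Key Rates up to the Threshold*

Let $g\le g^*$ and take any $n$-input. Let $P_i$ be the law of $X_i$, and let $\bar P=\frac1n\sum_iP_i$. Choose $p\in\mathcal B$ with $\chi_J(p,\bar P)\ge g$, and $q$ with $C_{wt}(q,p)=0$. Since the $T_i$ are independent,
$$I(T;Z)\ge\sum_iI(T_i;Z_i)=\sum_i\chi_J(p,P_i)\ge n\chi_J(p,\bar P)\ge ng .$$
Thus $\beta(p)-ng\ge\alpha(p)$, and $\Phi_g\le b(q)-\alpha(p)\le0$. Theorem 3.1 gives $C_{jk}(g)=0$.

*ii) One Secret Bit against Non-Blocking Distributions*

**Lemma 3.5.** *Let $\{W_t\}$ be non-symmetrizable, and let $\mathcal K\subset P(\theta)\setminus\mathcal B$ be compact. For some $r$ there is an $r$-input with $b(q)\ge\frac34$ for all $q$ and $\alpha(p)\le\frac14$ for all $p\in\mathcal K$.*

*Proof.* If $\mathcal K$ is empty, use (F3). Otherwise, consider encodings of a bit by two distributions on some $\mathbf A^r$. For a channel $N$, let $\Delta(N)$ be the trace distance between their outputs under $N^{\otimes r}$. We combine encodings on disjoint positions in two ways, as in the polarization lemma of [22], [23].

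- *Repetition* encodes the same bit independently with each encoding. It gives $\max_i\Delta_i\le\Delta\le\sum_i\Delta_i$.
- *Sharing* encodes uniformly random bits whose sum modulo 2 is the given bit. It gives $\Delta=\prod_i\Delta_i$.

Call an encoding *$\epsilon$-good on $\mathcal Q\times\mathcal P$* if $\Delta(W_q)\ge1-\epsilon$ for $q\in\mathcal Q$ and $\Delta(\hat V_p)\le\epsilon$ for $p\in\mathcal P$.

Repeat such an encoding three times. A majority vote of three optimal measurements shows $\Delta(W_q)\ge1-3\epsilon^2$, while $\Delta(\hat V_p)\le3\epsilon$. Sharing over two copies of the result gives a $9\epsilon^2$-good encoding. By iteration, a $\frac1{10}$-good encoding yields arbitrarily good encodings on the same set.

By (F6) and continuity, every $(q,p)\in P(\theta)\times\mathcal K$ has an open product neighbourhood with a $\frac1{10}$-good encoding. Fix $p$, and choose finitely many of these neighbourhoods that cover $P(\theta)\times\{p\}$. Let $\mathcal P_p$ be the intersection of their second factors. Repetition gives arbitrarily good encodings on $P(\theta)\times\mathcal P_p$.

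Finitely many sets $\mathcal P_p$ cover $\mathcal K$. Sharing then gives arbitrarily good encodings on $P(\theta)\times\mathcal K$. Let $U$ be the encoded bit, uniformly distributed. Fano's inequality and (F1) give the two bounds. ∎

*iii) The Sender Jams the Jammer*

Let $g>g^*$. Choose $P^*$ and $\eta>0$ such that $\chi_J(p,P^*)<g-\eta$ for all $p\in\mathcal B$. The set $\mathcal K=\{p:\chi_J(p,P^*)\ge g-\eta\}$ is compact and disjoint from $\mathcal B$.

Take the $r$-input of Lemma 3.5, and append $n-r$ letters drawn independently from $P^*$. This changes neither $b$ nor $\alpha$. For $p\notin\mathcal K$ and large $n$,
$$\beta(p)\le r\log d+(n-r)\chi_J(p,P^*)\le r\log d+n(g-\eta)\le ng .$$
So $\min\{\alpha(p),[\beta(p)-ng]^+\}\le\frac14$ for every $p$, and $\Phi_g\ge\frac12$. Theorem 3.1 gives $C_{jk}(g)\ge\frac1{2n}>0$. ∎

## 4 Further Results and Applications

### 4.1 Single-Letter Formulas

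We call $N'$ a *degraded version* of $N$ if $N'=\mathcal D\circ N$ for a completely positive trace-preserving map $\mathcal D$.

**Corollary 4.1.**

1) *If all $W_t$ and $V_t$ are classical, then $p$ is blocking exactly when there is $q$ with $b(q)\le\alpha(p)$ for every 1-input. Thus $g^*$ is single-letter.*

2) *If one channel $W_q$ is a degraded version of every $V_t$, then $g^*=\max_p\min_P\chi_J(p,P)$. This is the randomness assisted capacity of the arbitrarily varying channel with input $t$, state $x$ and output $V_t(x)$.*

*Proof.* Part 1 follows from the single-letter formula for $C_{wt}$ in [6]. In part 2, $W_q$ is a degraded version of every $\hat V_p$, so $\mathcal B=P(\theta)$. The minimax theorem gives the formula, and [2, Theorems 1 and 2] identifies it as that capacity. ∎

**Corollary 4.2.** *Let $\{W_t\}$ be non-symmetrizable. Suppose the channel is strongly degraded, meaning that every $V_t$ is a degraded version of every $W_q$. Then*
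$$C_{jk}(g)=\max_{P_X\in P(\mathbf A)}\Bigl(\min_qI(X;B_q)-\max_p\min\bigl\{I(X;Z|T),[I(XT;Z)-g]^+\bigr\}\Bigr).$$

*Proof.* The lower bound is Theorem 3.1 with $n=1$ and $U=X$. For the upper bound, write
$$\Phi_g=\min_{q,p}\max\bigl\{b-\alpha,\ \min\{b,\ b-\beta+ng\}\bigr\}.$$
It suffices to bound each of $b$, $b-\alpha$ and $b-\beta$ by $n$ times its value for the 1-input $U=X\sim\bar P$, where $\bar P$ is the average marginal of $X$.

For a degraded version $N$ of $W_q$ and $\nu\in P(\mathbf A^n)$, put $\Psi_N(\nu)=S(W_q^{\otimes n}(\nu))-S(N^{\otimes n}(\nu))$. This is the entropy of the environment of the degrading map, conditioned on its output. It is therefore concave and subadditive, and it is additive on point masses. Hence
$$\Psi_N(P_X)\le n\Psi_N(\bar P),\qquad \mathbb E_U\Psi_N(P_{X|U})\ge n\sum_x\bar P(x)\Psi_N(x).$$

By (1), each of $b$, $b-\alpha$ and $b-\beta+nH(p)$ has the form $\Psi_N(P_X)-\mathbb E_U\Psi_{N'}(P_{X|U})$. For $b$, both channels are trivial. For the other two, $(N,N')$ is $(\hat V_p,\hat V_p)$ and $(V_p,\hat V_p)$, respectively. All these channels are degraded versions of $W_q$, so the bounds follow. ∎

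### 4.2 Examples and Applications

In both examples $\mathbf A=\theta=\{0,1\}$ and $W_t(x)=V_0(x)=|x\rangle\langle x|$. The secrecy capacity without a key is zero. A key hidden from both opponents gives capacity $\min(g,1)$ by the one-time pad.

First let $V_1(0)=|+\rangle\langle+|$ and $V_1(1)=|-\rangle\langle-|$. The jammer can signal to the eavesdropper whenever the input letter is fixed. A uniform input, however, makes both $V_t(P)$ maximally mixed. Thus $g^*=0$, and Corollary 4.2 gives $C_{jk}(g)=\min(g,1)$. Here the jammer gains nothing from knowing the key.

In the second example the jammer can signal only by blinding the eavesdropper.

**Corollary 4.3.** *Let $W_t(x)=V_0(x)=|x\rangle\langle x|$ and $V_1(x)=|2\rangle\langle2|$ for $x,t\in\{0,1\}$. With $h^{-1}$ taking values in $[0,\frac12]$,*
$$C_{jk}(g)=\begin{cases}h^{-1}(g),&0\le g\le h(1/3),\\ g+1-\log3,&h(1/3)\le g\le\log3,\\ 1,&g\ge\log3.\end{cases}$$
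*In particular, $C_{jk}$ is strictly convex on $[0,h(1/3)]$.*

*Proof.* Write $p$ for the probability of state 1. Then $I(X;Z|T)=(1-p)H(X)$ and $I(T;Z)=h(p)$. The expression in Corollary 4.2 becomes
$$\min_p\min\bigl\{H(X),\ pH(X)+[g-h(p)]^+\bigr\},$$
so $H(X)=1$ is optimal. It remains to minimize $\max\{p,\ g+p-h(p)\}$. The convex function $p-h(p)$ attains its minimum $1-\log3$ at $p=1/3$. Hence the minimizer is $h^{-1}(g)$ for $g\le h(1/3)$, and $1/3$ otherwise. ∎

Time sharing between two key rates therefore fails in this model. Parallel use of channels can also do harm.

**Corollary 4.4.** *Let $\{\sigma_s\}$ be a finite family of states with Holevo capacity $c$. Consider the channel with states $(t,s)$, legal channels $W_t$ and wiretap channels $V_t\otimes\sigma_s$. Its capacity at key rate $g$ is $C_{jk}([g-c]^+)$, where $C_{jk}$ refers to $\{(W_t,V_t)\}$.*

*Proof.* Symmetrizability and $\min_qb(q)$ are unchanged. For a distribution of $(t,s)$ with marginal $p$, the new $\alpha$ equals $\alpha(p)$. By subadditivity, the new $\beta$ is at most $\beta(p)+nc$. Equality holds when $s$ is independent of $t$ and achieves $c$. For $g\ge c$, this replaces $g$ by $g-c$ in $\Phi_g$. For $g<c$, the inner minimum becomes $\alpha(p)$, as it does at key rate zero. Now apply Theorem 3.1. ∎

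Super-activation [11], [13] produces positive secrecy capacity from two useless channels. With a key known to the jammer, a useless channel can also remove all secrecy. The channel of Corollary 4.3 has capacity 1 at $g=\log3$. Used together with a channel that has no input and shows the eavesdropper one of three orthogonal states, it has capacity 0.
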